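# The least Efron curvature of models without a normalizing constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural gradient model has a concave log-likelihood and needs no normalizing constant. Sei showed that its Efron curvature is at most that of one competing mixture model. We compare it with all models that share these two properties and whose density is a local expression, of any order, in a potential function. Among translation-invariant models with the same score, it minimizes the curvature for every frequency set, and it is the only model that does so. Without these restrictions, the least high-frequency curvature per pair of parameters in dimension $m\ge3$ is $3/\{m(m+2)\}$, and the structural gradient model attains it. In dimension two we construct better models. The proof rests on a rigidity theorem: a log-concave null Lagrangian of degree at least three in its highest derivatives depends on them only through the Hessian of a single function.

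## 1 Introduction

An exponential family has a concave log-likelihood, and its maximum likelihood estimator loses no information. The price is a normalizing constant, which is seldom explicit once non-Gaussian interactions are included. To avoid it, Sei (2009) introduced the structural gradient model (SGM), with density $\det(I+D^2\phi)$ on the hypercube. Its log-likelihood is concave in the potential $\phi$, and it integrates to one by a change of variables. The same construction underlies the convex potential flows of Huang et al. (2020).

What such a model gives up is measured by the statistical curvature $\gamma^2$ of Efron (1975). Sei (2010) computed $\gamma^2$ for SGM at the uniform density. He proved that it is no larger than the curvature of the mixture model (MixM) with density $1+\Delta\phi$. This leaves open whether a third model does better, and how close to an exponential family a model with these advantages can be.

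We answer these questions for *local models*. Their density at $x$ is a function of $x$ and of finitely many derivatives of $\phi$ at $x$. This function is log-concave in the derivatives, vanishes at the boundary of its domain, and integrates to one automatically. No transport map is assumed, and the order of the derivatives is arbitrary.

We first show that SGM and MixM are the two extremes among the translation-invariant local models with their common score. This holds for every frequency set. We then treat all local models at all parameter values. If $m\ge3$, a generic set of $d$ high frequencies gives curvature at least $3d^2/\{m(m+2)\}-O(d)$. SGM attains the constant, and a model that attains it must be a Monge–Ampère determinant in its highest derivatives. If $m=2$, the sharp constant is $1/4$, while SGM has $3/8$.

Expressions whose integral does not depend on $\phi$ are called null Lagrangians. Ball, Currie and Olver (1981) described those of arbitrary order, without a concavity condition. We use their oscillation argument, which is also found in Tartar (1979). We also borrow the passage from log-concavity to the signature of Hessians from the theory of Lorentzian polynomials (Anari et al., 2019; Brändén and Huh, 2020). Parry, Dawid and Lauritzen (2012) classified a different way to avoid normalizing constants, in which the likelihood is replaced by a local scoring rule. To our knowledge, Theorems 2, 4 and 5 below are new.

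Section 2 recalls the curvature and Section 3 defines local models. The results are stated in Section 4 and discussed in Section 5. Section 6 contains the proofs.

## 2 Efron's statistical curvature

Let $p(x|\theta)$ be a model with parameter $\theta=(\theta_u)_{u\in\mathcal U}$, where $\mathcal U$ is finite. Write $L_u$ and $L_{uv}$ for the first and second derivatives of $\log p(x|\theta)$ at $\theta=0$. Inner products are taken in $L^2(p(x|0)\,dx)$. We assume that the Fisher information $J_{uv}=\langle L_u,L_v\rangle$ has an inverse $(J^{uv})$.

Let $L_{uv}^\perp$ be the component of $L_{uv}$ orthogonal to the constants and to all the scores $L_w$. The Efron curvature at $\theta=0$ is
$$
\gamma^2=\sum_{u,v,w,z\in\mathcal U}\langle L^\perp_{uv},L^\perp_{wz}\rangle J^{uw}J^{vz}. \tag{1}
$$
It is unchanged by reparameterization and is zero for an exponential family. Under regularity conditions, it is the limiting information loss of the maximum likelihood estimator (Efron, 1975; Amari, 1985).

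## 3 Local models

Let $m\ge2$. Let $\Phi$ be the space of smooth functions that are even and 2-periodic in each variable, restricted to $[0,1]^m$. It contains the smooth functions with compact support in the open cube, and the functions
$$
c_u(x)=\prod_{j=1}^m\cos(\pi u_jx_j),\qquad u\in\mathbb Z_{\ge0}^m .
$$
Let $S_j$ be the space of symmetric $j$-tensors on $\mathbb R^m$. It is spanned by the tensor powers $\xi^{\otimes j}$, $\xi\in\mathbb R^m$. The $k$-jet of $\phi$ is $j^k\phi=(\phi,D\phi,\dots,D^k\phi)$, with values in $\mathcal J=S_0\times\dots\times S_k$. We regard $S_k$ as a subspace of $\mathcal J$. The unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$.

**Definition 1.** Let $k\ge1$. Let $F:[0,1]^m\times\mathcal J\to[0,\infty)$ be continuous, smooth where it is positive, and not independent of its $S_k$ component. Put
$$
p(x|\phi)=F(x,j^k\phi(x)).
$$
Call $\phi\in\Phi$ *feasible* if $p(x|\phi)>0$ on $[0,1]^m$. We call $F$ a *local model* of order $k$ if a feasible potential exists and the following conditions hold.

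- **(N)** $\int p(x|\phi)\,dx=1$ for every feasible $\phi$.
- **(C)** $\log F(x,\cdot):\mathcal J\to[-\infty,\infty)$ is concave for every $x$.

Condition (N) removes the normalizing constant, and (C) makes maximum likelihood a convex program. Continuity of $F$ means that the density tends to zero somewhere as the boundary of the feasible region is approached.

**Example 1.** SGM is $\det(I+D^2\phi)$, set to zero unless $I+D^2\phi$ is positive definite. MixM is the positive part of $1+\Delta\phi$. They are the cases $r=m$ and $r=1$ of
$$
\binom mr^{-1}\sigma_r\Bigl(I+\frac mrD^2\phi\Bigr).
$$
Here $\sigma_r$ is the $r$-th elementary symmetric function of the eigenvalues, set to zero outside the component of $\{\sigma_r>0\}$ containing $I$. Condition (C) follows from Gårding (1959). Condition (N) follows by expanding $\int\det(I+tD^2\phi)\,dx=1$ in $t$. All these models have score $\Delta\phi$ at the origin.

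**Example 2.** Let $q$ be a smooth positive log-concave function on $\mathbb R^m$ whose integral over the cube is one. Then $q(x+D\phi)$ times the SGM density is a local model that depends on $x$.

**Example 3.** Let $m=2$ and $n\ge1$. Put $w_j=(\partial_1+\mathrm i\partial_2)^{2j}\Delta^{n-j}\phi$ and
$$
p(x|\phi)=\Bigl(1+\frac12\Delta^n\phi\Bigr)^2-\frac1{4n}\sum_{j=1}^n|w_j|^2, \tag{2}
$$
set to zero unless both (2) and $1+\Delta^n\phi/2$ are positive. A Lorentz form is log-concave on its forward cone, so (C) holds. The function $|w_j|^2$ is even in each variable, and Parseval's identity gives $\int|w_j|^2=\int(\Delta^n\phi)^2$. Hence (N) holds. This model has order $2n$, and $n=1$ gives SGM.

The dependence of a local model on its highest derivatives is described by the following class.

**Definition 2.** A polynomial $f$ on $S_k$ with $f(0)=1$ is *admissible* of order $k$ if it satisfies two conditions.

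- **(P1)** The component $\mathcal O$ of $\{f>0\}$ containing $0$ is convex, and $\log f$ is concave on $\mathcal O$.
- **(P2)** $D^jf[\xi_1^{\otimes k},\dots,\xi_j^{\otimes k}]\equiv0$ whenever $\xi_1,\dots,\xi_j$ are linearly dependent.

By (P2), the degree of $f$ is at most $m$, and $f$ is affine in each direction $\xi^{\otimes k}$.

**Lemma 1.** Let $F$ be a local model, $\phi_0$ a feasible potential and $x$ an interior point. Put $z_0=j^k\phi_0(x)$. There is an admissible polynomial $f_x$, with component $\mathcal O_x$, such that
$$
F(x,z_0+w)=F(x,z_0)\,f_x(w)\,1_{\mathcal O_x}(w),\qquad w\in S_k .
$$
For every $w\in\mathcal O_x$, the point $z_0+w$ is the jet at $x$ of a feasible potential.

We call $f_x$ the *leading part* of the model at $x$.

## 4 Main results

Fix a local model $F$, a feasible $\phi_0$, and a finite frequency set $\mathcal U\subset\mathbb Z^m_{\ge0}\setminus\{0\}$. Let $\gamma^2_{\mathcal U}$ be the curvature (1) of the submodel
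$$
p\Bigl(x\Bigm|\phi_0+\sum_{u\in\mathcal U}\theta_uc_u\Bigr).
$$
Its values for SGM and MixM at $\phi_0=0$ are denoted by $(\gamma^2_{\mathcal U})^{\rm sgm}$ and $(\gamma^2_{\mathcal U})^{\rm mix}$. These are the two quantities compared by Sei (2010). By a *reflection* we mean a change of sign of some coordinates.

**Theorem 2.** Let $F$ be a local model that does not depend on $x$, with $F(0)=1$. Let $\phi_0=0$, and let $\mathcal U$ be a frequency set with nonsingular Fisher information. Assume one of the following.

(a) The score at the origin in every direction $\phi$ is $\Delta\phi$.

(b) $F$ is a function of $D^k\phi$ alone, it is invariant under reflections and permutations of the coordinates, and its leading part has degree at least three.

(c) $F$ is a function of $D^k\phi$ alone, it is invariant under reflections, and $\mathcal U=\{e_i+e_j\}_{i<j}$.

Then
$$
(\gamma^2_{\mathcal U})^{\rm sgm}\le\gamma^2_{\mathcal U}\le(\gamma^2_{\mathcal U})^{\rm mix}. \tag{3}
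$$
In case (a), suppose that the first inequality is an equality for a single $\mathcal U$ in which every coordinate is nonzero for some frequency. Then the model is SGM: it has the same feasible potentials and the same densities.

We next allow arbitrary $F$ and $\phi_0$, and make the comparison at high frequencies. Following Sei (2010), let $U,V$ be obtained from $u,v$ by giving all coordinates independent uniform random signs. Write $\mathrm E$ for the expectation over these signs, and $\mathrm{abs}$ for the componentwise absolute value.

Let $\mathcal U\subset\mathbb Z^m_{>0}$. Call $(u,v)\in\mathcal U^2$ *resonant* if $u_j=v_j$ for some $j$, or if $\mathrm{abs}(U+V)\in\mathcal U$ for some choice of signs. Let $R(\mathcal U)$ be the set of resonant pairs. For a generic set it is just the diagonal.

Call a sequence of frequency sets *isotropic* if $|R(\mathcal U)|/|\mathcal U|^2\to0$ and the directions $u/\|u\|$ become uniformly distributed on the positive part of the sphere. An example is
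$$
\{u\in\mathbb Z^m_{>0}:\ \|u\|\le N,\ u_1+\dots+u_m\text{ is odd}\},\qquad N\to\infty .
$$
It remains isotropic when the zeros of a fixed nonzero polynomial are removed.

**Lemma 3.** For every local model $F$ and feasible $\phi_0$, there is a nonzero homogeneous polynomial $a$ such that
$$
\bar\gamma^2_{\mathcal U}=\lim_{n\to\infty}\gamma^2_{n\mathcal U}
$$
exists for every finite $\mathcal U\subset\mathbb Z^m_{>0}\cap\{a\ne0\}$. Along any isotropic sequence of such sets, $\bar\gamma^2_{\mathcal U}/|\mathcal U|^2$ converges to a number $\kappa=\kappa(F,\phi_0)$ that does not depend on the sequence.

**Theorem 4.** Put $\kappa_2=1/4$, and $\kappa_m=3/\{m(m+2)\}$ for $m\ge3$.

(a) For every local model $F$ and feasible $\phi_0$, there is a constant $C_0$ such that
$$
\bar\gamma^2_{\mathcal U}\ge\kappa_m|\mathcal U|^2-C_0|R(\mathcal U)|
$$
for all sets $\mathcal U$ in Lemma 3. In particular, $\kappa(F,\phi_0)\ge\kappa_m$.

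(b) Let $m\ge3$. SGM has $\kappa=\kappa_m$ at $\phi_0=0$. If $\kappa(F,\phi_0)=\kappa_m$, then for almost every fixed $x$ there are an invertible matrix $C$ and a homogeneous polynomial $g$ of degree $k-2$ such that
$$
f_x(D^k\phi)=\det\bigl(I+C\,(D^2\psi)\,C^\top\bigr),\qquad\psi=g(D)\phi .
$$

(c) Let $m=2$. The model (2) has $\kappa=\frac14+\frac1{8n}$ at $\phi_0=0$. Thus $\kappa_2$ is the infimum. No local model attains it.

Table 1 lists some values.

**Table 1.** The coefficient $\kappa$ at the uniform density.

| Model | $\kappa$ |
|---|---|
| MixM | $1$ |
| Example 1 | $r^{-2}\bigl[1+2(r-1)^2/\{(m-1)(m+2)\}\bigr]$ |
| SGM | $3/\{m(m+2)\}$ |
| Example 3 ($m=2$) | $1/4+1/(8n)$ |

Example 3 lowers the curvature by using higher derivatives in a quadratic expression. The next theorem shows that higher derivatives give nothing new once the degree exceeds two. It is the main step in the proof of Theorem 4.

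**Theorem 5.** Let $f$ be admissible of order $k$ and of degree at least three. Then $k\ge2$, and there are a homogeneous polynomial $g$ of degree $k-2$ and an admissible polynomial $\tilde f$ of order two such that
$$
f(D^k\phi)=\tilde f\bigl(D^2g(D)\phi\bigr)
$$
for all smooth $\phi$. Moreover, $D\tilde f(0)[\xi\xi^\top]=\|C\xi\|^2$ for an $m\times m$ matrix $C$ of rank at least two.

## 5 Discussion

The theorems quantify the information lost by avoiding the normalizing constant. For all pairwise interactions, Sei (2010) found $(\gamma^2_{\mathcal U})^{\rm sgm}=m(m-1)(m+2)/32$. By Theorem 2(c), this is the exact minimum in that class, whatever the order of the derivatives. At high frequencies and for $m\ge3$, SGM reduces the loss of MixM by the factor $m(m+2)/3$, and no local model reduces it further.

Concavity on the whole feasible region is essential. With $s=\Delta^n\phi$, the expression
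$$
1+s+\tfrac12\bigl(s^2-\|D^{2n}\phi\|^2\bigr)
$$
integrates to one, and its logarithm has a negative semidefinite Hessian at the origin. The calculation of Section 6.4 shows that its $\kappa$ is the spherical mean of $(\xi^\top\eta)^{4n}$. This tends to zero as $n\to\infty$.

Theorem 4 concerns high frequencies. By part (c), the exact inequality (3) cannot hold for all local models. We do not know the infimum of $\gamma^2_{\mathcal U}$ over all local models for a fixed small set $\mathcal U$. Densities that involve nonlocal operators, such as Hilbert transforms of the potential, are also outside our framework.

## 6 Proofs

### 6.1 Proof of Lemma 1

Say that a jet is *attained* if it equals $j^k\phi(x)$ for a feasible $\phi$. Suppose that $z$ is attained by $\phi$ and that $F(x,z+t\xi^{\otimes k})>0$. We show that $z+t\xi^{\otimes k}$ is attained.

For each $\delta>0$ there is $\zeta\in C_c^\infty(\mathbb R)$ with
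$$
\zeta^{(j)}(0)=0\ \ (j<k),\qquad\zeta^{(k)}(0)=1,\qquad-\delta\le\zeta^{(k)}\le1+\delta .
$$
To obtain it, integrate a sufficiently narrow bump of height one $k$ times from $0$, and multiply by a fixed cutoff. Let $0\le\chi\le1$ be a cutoff equal to one near $x$, and add to $\phi(y)$ the function
$$
t\varepsilon^k\chi(y)\,\zeta\bigl(\xi^\top(y-x)/\varepsilon\bigr).
$$
The jet changes by $t\chi\zeta^{(k)}\xi^{\otimes k}+O(\varepsilon)$, and by exactly $t\xi^{\otimes k}$ at $x$. By (C) and continuity, $F$ is positive near $\{x\}\times[z,z+t\xi^{\otimes k}]$. So the new potential is feasible if $\delta$ and the support of $\chi$ are small, and then $\varepsilon$ is small.

The set $\mathcal O_x=\{w\in S_k:F(x,z_0+w)>0\}$ is open and convex. Each of its points is joined to $0$, inside $\mathcal O_x$, by a polygonal path whose edges are parallel to tensor powers. Hence all of $z_0+\mathcal O_x$ is attained.

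Let $\phi$ be feasible. Differentiating (N) gives
$$
\int D_z^jF(y,j^k\phi)[j^k\psi_1,\dots,j^k\psi_j]\,dy=0
$$
for compactly supported $\psi_i$. By multilinearity they may be complex. Suppose that $\xi_1+\dots+\xi_j=0$, and take $\psi_i=(\mathrm in)^{-k}\chi e^{\mathrm in\xi_i^\top y}$. Let $n\to\infty$, and then shrink the support of $\chi$. We obtain
$$
D^j_zF(x,z)[\xi_1^{\otimes k},\dots,\xi_j^{\otimes k}]=0,\qquad z\in z_0+\mathcal O_x .
$$
By homogeneity, this holds whenever the $\xi_i$ satisfy a linear relation with all coefficients nonzero. Further differentiation extends it to all dependent families.

In particular, all derivatives of order $m+1$ along $S_k$ vanish. So $F(x,z_0+w)/F(x,z_0)$ agrees on $\mathcal O_x$ with a polynomial $f_x$ satisfying (P2). By continuity of $F$, this polynomial vanishes on $\partial\mathcal O_x$. Thus $\mathcal O_x$ is a component of $\{f_x>0\}$, and (P1) follows from (C). ∎

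### 6.2 Admissible polynomials and proof of Theorem 5

We use a standard property of closed convex functions (Rockafellar, 1970, Section 8).

**(L)** If a continuous nonnegative log-concave function is a positive constant on a line, then it is invariant under translation along that line.

For an admissible $f$, define
$$
\ell(\xi)=Df(0)[\xi^{\otimes k}],\qquad b(\xi,\eta)=D^2f(0)[\xi^{\otimes k},\eta^{\otimes k}].
$$
When $\ell(\xi)\ell(\eta)\ne0$, put
$$
\hat\xi=\frac{\xi^{\otimes k}}{\ell(\xi)},\qquad
K(\xi,\eta)=-D^2\log f(0)[\hat\xi,\hat\eta]=1-\frac{b(\xi,\eta)}{\ell(\xi)\ell(\eta)} .
$$
The kernel $K$ is unchanged when either argument is multiplied by a nonzero number, and $K(\xi,\xi)=1$. For MixM, $K=1$. For SGM, $K=\cos^2\angle(\xi,\eta)$.

**Lemma 6.** Let $f$ be admissible.

(a) If $f>0$ on a whole line that meets $\mathcal O$, then $f$ is invariant along that line. In particular, $f$ is invariant along $\xi^{\otimes k}$ if $\ell(\xi)=0$.

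(b) $0\le K\le1$.

(c) $\mathcal O+t\hat\xi\subset\mathcal O$ for $t\ge0$. Each polynomial $D^jf[\hat\xi_1,\dots,\hat\xi_j]$ is either zero, or positive and log-concave on $\mathcal O$.

(d) Let $\nu$ be a probability measure with compact support in $\{\ell\ne0\}$, and let $w=\int\hat\xi\,d\nu$. If $s\mapsto f(sw)$ has degree at most two, then $\iint K\,d\nu\,d\nu\ge1/2$.

*Proof.* (a) The line lies in $\mathcal O$. Along it, the derivative of $\log f$ is nonincreasing and tends to zero at both ends. So $f$ is constant there, and (L) applies to $f1_{\mathcal O}$. For the last statement, use $f(t\xi^{\otimes k})=1+t\ell(\xi)$.

(b) Put $c=1-K(\xi,\eta)$. By (P2), $f(s\hat\xi+t\hat\eta)=1+s+t+cst$. If $c<0$, this is positive and nonconstant on the line $t=-s$. If $c>1$, the same is true on $t=s$. Both cases contradict (a).

(c) Since $f(t\hat\xi)=1+t$, the ray generated by $\hat\xi$ lies in the open convex set $\mathcal O$. This gives the first claim. For $w\in\mathcal O$,
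$$
Df(w)[\hat\xi]=\lim_{t\to\infty}f(w+t\hat\xi)/t .
$$
So this derivative is nonnegative and log-concave on $\mathcal O$. It is again affine along tensor powers, and the argument can be repeated. If the resulting polynomial is nonzero, its positivity set in $\mathcal O$ is open, dense and convex. Hence that set is $\mathcal O$.

(d) The polynomial $f(sw)=1+s+\frac12(1-\iint K\,d\nu\,d\nu)s^2$ has a real zero by (a). ∎

**Proof of Theorem 5.** Let $r\ge3$ be the degree of $f$, and put
$$
h(\xi_1,\dots,\xi_r)=D^rf[\xi_1^{\otimes k},\dots,\xi_r^{\otimes k}].
$$
This is a nonzero symmetric polynomial, homogeneous of degree $k$ in each vector variable.

*Step 1: elementary operations.* Fix $\xi_3,\dots,\xi_r$ with $\ell(\xi_i)\ne0$. The polynomial $P=D^{r-2}f[\hat\xi_3,\dots,\hat\xi_r]$ has a constant Hessian $B$. By Lemma 6(c), either $P=0$ or $B\preceq DP\otimes DP/P$ on $\mathcal O$. Thus $B$ has at most one positive eigenvalue. Consequently, a subspace on which $B$ vanishes identically has dimension at most one modulo the kernel of $B$.

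By (P2), $B$ vanishes on the span of $\xi_1^{\otimes k}$ and $(\xi_1+t\xi_3)^{\otimes k}$. So the linear forms $B[\xi_1^{\otimes k},\cdot]$ and $B[(\xi_1+t\xi_3)^{\otimes k},\cdot]$ are linearly dependent. Therefore
$$
h(\xi_1+t\xi_3,\xi_2,\xi_3,\dots)\,h(\xi_1,\xi_2',\xi_3,\dots)
=h(\xi_1+t\xi_3,\xi_2',\xi_3,\dots)\,h(\xi_1,\xi_2,\xi_3,\dots).
$$
Lemma 6(a) gives $\ell\not\equiv0$, so this is a polynomial identity.

For $i\ne j$, let $\tau^{ij}_t$ be the substitution $\xi_i\mapsto\xi_i+t\xi_j$. The identity says that the rational function $\tau_t^{13}h/h$ does not involve $\xi_2$. By symmetry, $\tau_t^{ij}h/h$ involves only $\xi_i$ and $\xi_j$.

*Step 2: factorization.* Consider, up to scalars, the real irreducible factors of $h$ that involve a variable other than $\xi_i,\xi_j$. By Step 1 and unique factorization, $\tau_t^{ij}$ permutes them. A homomorphism from $(\mathbb R,+)$ to a finite group is trivial, so each of these factors is an eigenvector of $\tau_t^{ij}$. The substitution is unipotent, so each is invariant.

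Suppose that an irreducible factor involves two different variables $\xi_i$ and $\xi_l$. For any third index $j$, it is invariant under $\tau^{ij}_t$. It must then involve $\xi_j$, since otherwise this invariance would make it independent of $\xi_i$. So it involves all $r$ variables. Because $r\ge3$, it is invariant under all the substitutions.

The other factors involve one variable each. By symmetry,
$$
h=g(\xi_1)\cdots g(\xi_r)\,h_0(\xi_1,\dots,\xi_r),
$$
where $h_0$ is symmetric and invariant under every $\tau_t^{ij}$. Factors of $h$ are homogeneous in each vector variable. Let $\delta$ be the degree of $h_0$ in each, so that $g$ has degree $k-\delta$. Elementary matrices generate $SL_2(\mathbb R)$, and hence
$$
h_0(s\xi_1+t\xi_2,\ s'\xi_1+t'\xi_2,\ \xi_3,\dots)=(st'-ts')^\delta\,h_0(\xi_1,\xi_2,\xi_3,\dots). \tag{4}
$$
Symmetry shows that $\delta$ is even. It is positive because $h$ vanishes when $\xi_1=\xi_2$.

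*Step 3: $\delta=2$.* Fix $\xi_1,\dots,\xi_r$ at which $h$ and all $\ell(\xi_i)$ are nonzero. Put $\xi(\alpha)=\xi_1\cos\alpha+\xi_2\sin\alpha$ and $G(\alpha)=g(\xi(\alpha))$. By (4), the form $B$ of Step 1 satisfies
$$
B[\xi(\alpha)^{\otimes k},\xi(\alpha')^{\otimes k}]=c\,G(\alpha)G(\alpha')\sin^\delta(\alpha-\alpha'),\qquad c\ne0 .
$$
We have
$$
\sin^\delta(\alpha-\alpha')=\sum_{j=0}^{\delta/2}(-1)^ja_j\,(\cos2j\alpha\cos2j\alpha'+\sin2j\alpha\sin2j\alpha')
$$
with all $a_j>0$. The functions $G$, $G\cos2j\alpha$ and $G\sin2j\alpha$, for $1\le j\le\delta/2$, are linearly independent. If $\delta\ge4$, either the term $j=1$ or the term $j=2$ therefore gives $B$ two positive eigenvalues. This contradicts Step 1, so $\delta=2$.

*Step 4: terms of lower degree.* Define a surjective linear map $\Lambda:S_k\to S_2$ by $\Lambda\xi^{\otimes k}=g(\xi)\xi\xi^\top$. Then $\Lambda D^k\phi=D^2g(D)\phi$. Let $v\in\ker\Lambda$. Since $h$ is $g(\xi_1)$ times a quadratic form in $\xi_1$, we have $D^rf[v,\cdot,\dots,\cdot]=0$. Thus the top homogeneous part $f^{(r)}$ of $f$ is invariant along $v$.

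Put $w=\hat\xi_1+\dots+\hat\xi_r$, with the vectors of Step 3. By (P2) and Lemma 6(c),
$$
f^{(r)}(w)=D^rf[\hat\xi_1,\dots,\hat\xi_r]>0,
$$
and $sw\in\mathcal O$ for $s\ge0$. Fix $T>0$. For large $s$, uniformly in $|t|\le T$,
$$
f(s(w+tv))=s^rf^{(r)}(w)+O(s^{r-1})>0 .
$$
This segment contains $sw$, so it lies in the component $\mathcal O$. By convexity and $0\in\mathcal O$, we get $w+tv\in\mathcal O$ for $|t|\le T$. As $T$ is arbitrary, Lemma 6(a) shows that $f$ is invariant along $v$.

Hence $f=\tilde f\circ\Lambda$ for a polynomial $\tilde f$, which inherits (P1). It satisfies (P2) for families on which $g$ does not vanish. Any family of nonzero vectors is moved to such a family by a linear map arbitrarily close to the identity. So (P2) holds in general.

*Step 5: the linear term.* Put $q(\xi)=D\tilde f(0)[\xi\xi^\top]$. Note that $h_0=D^r\tilde f[\xi_1\xi_1^\top,\dots,\xi_r\xi_r^\top]$. Suppose that $h_0(\xi_1,\dots,\xi_r)\ne0$, and let $\xi\ne0$ lie in the span of $\xi_1,\xi_2$. By (4), $\tilde f$ is not invariant along $\xi\xi^\top$. So $q(\xi)\ne0$ by Lemma 6(a).

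Thus $q$ is definite on a dense set of planes. It is therefore semidefinite, of rank at least two. Replacing $g$ by $-g$ if necessary, we obtain $q(\xi)=\|C\xi\|^2$. ∎

In Theorem 5, the kernel of $f$ agrees with that of $\tilde f$ wherever it is defined. The next lemma compares it with the kernel of a determinant.

**Lemma 7.** Let $f$ be admissible of order two, with $\ell(\xi)=\|C\xi\|^2$ and $\operatorname{rank}C\ge2$. Then
$$
K(\xi,\eta)\ge\cos^2\angle(C\xi,C\eta).
$$
If $C$ is invertible and equality holds almost everywhere, then $f(A)=\det(I+CAC^\top)$.

*Proof.* Restrict $\xi,\eta$ to a plane on which $C$ is injective. The symmetric biquadratic form $b$ vanishes on dependent pairs, so it is divisible by $\det(\xi,\eta)$. The quotient is bilinear and antisymmetric. Hence $b$ is a constant multiple of $\det(\xi,\eta)^2$, and
$$
K(\xi,\eta)=1-c\sin^2\angle(C\xi,C\eta)
$$
on this plane. Lemma 6(b), applied with $C\xi\perp C\eta$, gives $c\le1$. Such planes are dense, so the inequality follows.

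Now assume equality and that $C$ is invertible. Any symmetric matrix can be written as $\sum t_i\xi_i\xi_i^\top$ with $C\xi_1,\dots,C\xi_m$ orthonormal. The polynomial $P(t)=f(\sum t_i\xi_i\xi_i^\top)$ is affine in each $t_i$. It equals $(1+t_i)(1+t_j)$ on each coordinate plane. Let $O\subset\mathbb R^m$ be the preimage of $\mathcal O$.

The point $-e_i$ lies on $\partial O$, and $DP(-e_i)=e_i$. For $t\in O$, the polynomial $P$ is positive on the open segment from $-e_i$ to $t$. Hence $t_i\ge-1$. Since $O$ is open, $O\subset\{t_i>-1\}$.

By Lemma 6(c), the points $-e_i+\sum_{j\ne i}t_je_j$ with $t_j\ge0$ lie in the closure of $O$. They therefore lie on $\partial O$, where $P=0$. So $1+t_i$ divides $P$ for each $i$, and $P=\prod(1+t_i)$. ∎

### 6.3 Proof of Theorem 2

We first extend the calculation of Sei (2010). Let $|u|_0$ be the number of nonzero coordinates of $u$.

**Lemma 8.** Suppose that $p(x|\phi)=f(D^k\phi)$ near $\phi=0$, where $f$ is admissible. Suppose that $\ell$ and $K$ are invariant under reflections, acting on both arguments of $K$ together, and that $\ell\ne0$ on $\mathcal U$. Then
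$$
\gamma^2_{\mathcal U}=\sum_{u,v\in\mathcal U}\ \sum_{w\notin\mathcal U\cup\{0\}}2^{|u|_0+|v|_0-|w|_0}\Bigl(\mathrm E\bigl[K(U,V)1_{\{\mathrm{abs}(U+V)=w\}}\bigr]\Bigr)^2. \tag{5}
$$

*Proof.* The invariance of $\ell$ makes $k$ even. We have $c_u=\mathrm E[e^{\mathrm i\pi U^\top x}]$ and $D^kc_u=(\mathrm i\pi)^k\ell(u)\,\mathrm E[e^{\mathrm i\pi U^\top x}\hat U]$. After rescaling the parameters,
$$
L_u=c_u,\qquad L_{uv}=-\mathrm E\bigl[K(U,V)e^{\mathrm i\pi(U+V)^\top x}\bigr]=-\mathrm E\bigl[K(U,V)c_{\mathrm{abs}(U+V)}\bigr].
$$
The last step averages over common reflections of $U$ and $V$. The functions $c_w$ are orthogonal, with squared norms $2^{-|w|_0}$. Substitution in (1) gives (5). ∎

The right side of (5) is monotone in the nonnegative kernel $K$. So $K\le1$ gives the upper bound in (3), and $K\ge\cos^2\angle$ suffices for the lower bound.

**Case (a).** We begin by showing that the density is a function of $D^2\phi$ alone. Let $f$ be the leading part at the origin. If $\ell\equiv0$, then (L) makes $F$ independent of its $S_k$ component. Hence $\ell\not\equiv0$, and the assumption on the score gives $k=2$ and $\ell(\xi)=\|\xi\|^2$.

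Write $F=F(s,y,A)$, where $(s,y,A)$ stands for $(\phi,D\phi,D^2\phi)$. Applying (N) to constant potentials gives $F(s,0,0)=1$ wherever it is positive, and hence for all $s$. By (L), $F$ does not depend on $s$, and we drop this variable.

Let $Y$ be the set of gradients of feasible potentials at interior points. It is open and star-shaped about $0$. Suppose that $y\in Y$ and $F(y,0)>0$. By Lemma 1, some feasible $\phi$ has gradient $y$ and zero Hessian at an interior point. After a change that is small in $C^2$, it is affine on a ball.

For $\psi$ supported in that ball, the second variation of (N) gives
$$
\int\bigl(D_y^2F[D\psi,D\psi]+2D_yD_AF[D\psi,D^2\psi]+D_A^2F[D^2\psi,D^2\psi]\bigr)dx=0,
$$
with constant coefficients evaluated at $(y,0)$. By Plancherel's identity, the second term integrates to zero because its symbol is odd, and the third does so by (P2). Hence $D_y^2F(y,0)=0$. Along each ray from the origin in $Y$, the function $F(\cdot,0)$ starts at one with slope zero, and is affine as long as it is positive. Thus $F(\cdot,0)=1$ on $Y$.

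Call $A$ *good* if $F(\cdot,A)$ is a positive constant on $Y$. For good $A$, the Hessian of $\log F$ at $(y,A)$ is negative semidefinite and has zero $yy$ block. Its mixed block therefore vanishes, so $D_AF(\cdot,A)$ is constant on $Y$. By Lemma 1,
$$
F(y,A+t\xi\xi^\top)=\bigl(F(y,A)+tD_AF(y,A)[\xi\xi^\top]\bigr)_+ .
$$
So $A+t\xi\xi^\top$ is good whenever it lies in $\mathcal O$. Polygonal paths from $0$ show that every $A\in\mathcal O$ is good. By continuity and (C), $F(y,\cdot)=f1_{\mathcal O}$ for all $y\in Y$.

Every feasible $\phi$ thus has $D^2\phi\in\mathcal O$ and $p=f(D^2\phi)$. Conversely, suppose that $D^2\phi\in\mathcal O$ on the cube. Then the set of $t\in[0,1]$ for which $t\phi$ is feasible is open and closed. So $\phi$ is feasible.

We now compute $B=D^2f(0)$. By (N), $\int B[D^2\phi,D^2\psi]\,dx=0$ for $\phi,\psi\in\Phi$. Put $M_{ii}=e_ie_i^\top$, and $M_{ij}=e_ie_j^\top+e_je_i^\top$ for $i\ne j$.

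Take $\phi=c_{e_i+e_j}$ and $\psi=c_{e_{i'}+e_{j'}}$ for two different two-element sets $\{i,j\}$ and $\{i',j'\}$. One term of the integrand is $B[M_{ij},M_{i'j'}]$ times a positive product of sines. In every other term some variable appears only through a single cosine, whose integral is zero. Hence $B[M_{ij},M_{i'j'}]=0$.

The coefficients of the identity $B[\xi\xi^\top,\xi\xi^\top]=0$ then give, for distinct $i,j,l$,
$$
B[M_{ii},M_{ii}]=B[M_{ii},M_{ij}]=B[M_{ii},M_{jl}]=0,\qquad B[M_{ij},M_{ij}]=-2B[M_{ii},M_{jj}].
$$
With $\lambda_{ij}=B[M_{ii},M_{jj}]=1-K(e_i,e_j)$, we obtain
$$
K(\xi,\eta)=\cos^2\angle(\xi,\eta)+\sum_{i<j}(1-\lambda_{ij})\frac{(\xi_i\eta_j-\xi_j\eta_i)^2}{\|\xi\|^2\|\eta\|^2}. \tag{6}
$$
This kernel is invariant under reflections, and $\lambda_{ij}\le1$ by Lemma 6(b). Now (5) gives (3).

Suppose that equality holds on the left of (3), and that every coordinate occurs in $\mathcal U$. Fix $i<j$, and project all the signed frequencies to the $(i,j)$ plane. Their convex hull is a polygon with $0$ in its interior. Choose signed frequencies $U,V$ that project to adjacent vertices. Then $U_iV_j-U_jV_i\ne0$. The projection of $U+V$ is outside the polygon, so $\mathrm{abs}(U+V)\notin\mathcal U\cup\{0\}$.

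By (5) and (6), equality forces $\lambda_{ij}=1$. This holds for all $i<j$, and Lemma 7 gives $f(A)=\det(I+A)$. The model is SGM.

**Case (b).** Apply Theorem 5, and put $q(\xi)=\|C\xi\|^2$. This polynomial is irreducible over $\mathbb R$. We have $1-K=\tilde b(\xi,\eta)/\{q(\xi)q(\eta)\}$, where $\tilde b$ is the biquadratic form of $\tilde f$.

By Lemma 6(c), $\tilde b\ne0$. Since $\tilde b$ vanishes on the diagonal, it is not divisible by $q(\xi)$. For a signed permutation $\Pi$, the invariance of $K$ gives
$$
\tilde b(\xi,\eta)\,q(\Pi\xi)\,q(\Pi\eta)=\tilde b(\Pi\xi,\Pi\eta)\,q(\xi)\,q(\eta).
$$
So $q\circ\Pi$ is proportional to $q$, and comparison of traces shows that they are equal. Hence $q$ is a multiple of $\|\xi\|^2$. Lemma 7 gives $K\ge\cos^2\angle$, and (5) gives (3).

**Case (c).** Fix distinct $i,j,l$. By reflection invariance and evenness, all values $K(\pm e_i\pm e_j,\pm e_j\pm e_l)$ are equal. Call this value $K_j$, and define $K_i,K_l$ similarly for the same triple.

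The vectors $e_i+e_j$, $e_j+e_l$ and $e_i-e_l$ are dependent. By (P2), Lemma 6(d) applies to the uniform measure on them. It gives
$$
\frac{3+2(K_i+K_j+K_l)}9\ge\frac12,\qquad\text{that is,}\qquad K_i+K_j+K_l\ge\frac34 .
$$
The ordered pair $(e_i+e_j,e_j+e_l)$ contributes $K_j^2/2$ to (5). The six ordered pairs from this triple thus contribute $K_i^2+K_j^2+K_l^2\ge3/16$. For SGM all three values are $1/4$, and the contribution is exactly $3/16$.

In every other term of (5), the vectors $U,V$ are parallel or orthogonal. There $K(U,V)\ge\cos^2\angle(U,V)$ holds automatically. This proves (3). ∎

### 6.4 Proof of Lemma 3 and Theorem 4

Put $p_0=p(\cdot|\phi_0)$. Let $\ell_x,b_x,K_x$ be associated with the leading part $f_x$. Set $K_x=1$ where it is undefined. By Lemma 6(a), the identity
$$
K_x(\xi,\eta)\ell_x(\xi)\ell_x(\eta)=\ell_x(\xi)\ell_x(\eta)-b_x(\xi,\eta)
$$
holds for all $\xi,\eta$. The coefficients of $\ell_x$ and $b_x$ are continuous on the closed cube. For $u\in\mathbb R^m$, define
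$$
a(u)=\int\mathrm E[\ell_x(U)^2]\,p_0\,dx,\qquad\rho_x(u)=\frac{\ell_x(u)^2}{a(u)} .
$$
The homogeneous polynomial $a$ is nonzero, since otherwise (L) would make $F$ independent of its $S_k$ component.

The functions $x\mapsto\ell_x(u)$ lie in a fixed finite-dimensional space of continuous functions. On that space the supremum norm and the $L^2(p_0)$ norm are equivalent. Since $a(u)\ge2^{-m}\int\ell_x(u)^2p_0\,dx$, the function $\rho$ is bounded by a constant $\bar\rho$.

**Proof of Lemma 3.** Use the directions $(\pi n)^{-k}c_{nu}$, $u\in\mathcal U$. Uniformly in $x$,
$$
L_u=\mathrm i^k\,\mathrm E\bigl[\ell_x(U)e^{\mathrm i\pi nU^\top x}\bigr]+O(n^{-1}),
$$
$$
L_{uv}=-(-1)^k\,\mathrm E\bigl[K_x(U,V)\ell_x(U)\ell_x(V)e^{\mathrm i\pi n(U+V)^\top x}\bigr]+O(n^{-1}).
$$
By the Riemann–Lebesgue lemma, terms with different frequencies are asymptotically orthogonal. So all inner products among $1$, $L_u$ and $L_{uv}$ converge, and $J_{uv}\to2^{-m}a(u)1_{\{u=v\}}$. Therefore $\bar\gamma^2_{\mathcal U}$ exists, and
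$$
\bar\gamma^2_{\mathcal U}=\sum_{u,v\in\mathcal U}\frac{4^m}{a(u)a(v)}\lim_{n\to\infty}\|L_{uv}^\perp\|^2 .
$$
Each summand lies between $0$ and $C_0=4^m\bar\rho^2$.

If $(u,v)$ is not resonant, the $4^m$ values of $U+V$ are distinct. They also differ from $0$ and from all the signed frequencies. The corresponding summand is then
$$
T(u,v)=\int\mathrm E\bigl[K_x(U,V)^2\rho_x(U)\rho_x(V)\bigr]p_0\,dx .
$$
This expression lies in $[0,C_0]$ for every pair. Hence
$$
\Bigl|\bar\gamma^2_{\mathcal U}-\sum_{u,v\in\mathcal U}T(u,v)\Bigr|\le C_0|R(\mathcal U)|. \tag{7}
$$

The function $T$ is bounded, homogeneous of degree zero in each argument, and continuous where $a(u)a(v)\ne0$. Let $\omega$ be the uniform distribution on the sphere. Along an isotropic sequence, (7) shows that $\bar\gamma^2_{\mathcal U}/|\mathcal U|^2$ converges to
$$
\kappa=\int\Bigl(\iint K_x(\xi,\eta)^2\rho_x(\xi)\rho_x(\eta)\,d\omega(\xi)\,d\omega(\eta)\Bigr)p_0\,dx. \tag{8}
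$$
This proves Lemma 3. ∎

**Lemma 9.** Let $f$ be admissible, and let $\nu$ be a probability measure on $\{\ell\ne0\}$. Then
$$
\iint K^2\,d\nu\,d\nu\ge
\begin{cases}1/4,&\deg f\le2,\\[2pt] 3/\{m(m+2)\},&\deg f\ge3.\end{cases}
$$

*Proof.* If $\deg f\le2$, Lemma 6(d) and exhaustion by compact sets give $\iint K\,d\nu\,d\nu\ge1/2$. The claim follows from the Cauchy–Schwarz inequality.

Let $\deg f\ge3$. Take $C$ from Theorem 5, and put
$$
W=\int\Bigl(\frac{C\xi}{\|C\xi\|}\Bigr)^{\otimes4}d\nu,\qquad W_0=\int\xi^{\otimes4}d\omega .
$$
For each unit vector $\eta$ we have $\int(\xi^\top\eta)^4d\omega(\xi)=3/\{m(m+2)\}$. So $\langle W,W_0\rangle=\|W_0\|^2=3/\{m(m+2)\}$. Lemma 7 now gives
$$
\iint K^2\,d\nu\,d\nu\ge\iint\cos^4\angle(C\xi,C\eta)\,d\nu\,d\nu=\|W\|^2=\frac3{m(m+2)}+\|W-W_0\|^2. \tag{9}
$$
The last identity is the usual proof of the inequality of Sidel'nikov (1974). ∎

Both bounds in Lemma 9 are at least $\kappa_m$.

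**Proof of Theorem 4.** (a) Put $\nu_x=\sum_{u\in\mathcal U}\mathrm E[\rho_x(U)\delta_U]$. This measure is carried by $\{\ell_x\ne0\}$. Its total mass $M(x)$ satisfies $\int Mp_0\,dx=|\mathcal U|$. By Lemma 9 and Jensen's inequality,
$$
\sum_{u,v}T(u,v)=\int\Bigl(\iint K_x^2\,d\nu_x\,d\nu_x\Bigr)p_0\,dx\ge\kappa_m\int M^2p_0\,dx\ge\kappa_m|\mathcal U|^2 .
$$
Together with (7), this proves (a).

(b) For SGM at the origin, $\rho=1$ and $K=\cos^2\angle$. So (8) gives $\kappa=3/\{m(m+2)\}$.

Conversely, suppose that $\kappa=\kappa_m$. Apply the inequalities in (a) to (8), with $\nu_x=\rho_x\omega$. For almost every $x$, this measure must have mass one and satisfy
$$
\iint K_x^2\,d\nu_x\,d\nu_x=\kappa_m. \tag{10}
$$
It is then equivalent to $\omega$, because $\ell_x$ is a nonzero polynomial.

Since $\kappa_m<1/4$ for $m\ge3$, we have $\deg f_x\ge3$. By (9), $W=W_0$ and $K_x=\cos^2\angle(C\xi,C\eta)$ almost everywhere. The first identity prevents the range of $C$ from lying in a hyperplane, so $C$ is invertible. Theorem 5 and Lemma 7 give the stated form of $f_x$.

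(c) For the model (2), $\ell(\xi)=\|\xi\|^{2n}$ and $\rho=1$. If $\alpha$ is the angle between $\xi$ and $\eta$, then
$$
K(\xi,\eta)=\frac12+\frac1{2n}\sum_{j=1}^n\cos2j\alpha .
$$
Its mean square is $1/4+1/(8n)$.

Finally, suppose that some planar model has $\kappa=1/4$. As in (b), equation (10) holds for almost every $x$, with $\nu_x$ a probability measure equivalent to $\omega$. Since $\deg f_x\le2$, we also have $\iint K_x\,d\nu_x\,d\nu_x\ge1/2$. Hence $K_x=1/2$ almost everywhere. But $K_x$ is continuous on $\{\ell_x\ne0\}^2$ and equals one on the diagonal. This is a contradiction. ∎
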